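# Alignment and Reconstruction with a Shared Encoder: The Number of Domains Replaces the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk bound of Lyu et al. for Domain Generalization (DG) asks one encoder both to align several domains and to allow reconstruction of its input. We determine how well these two demands can be met together. For any $S$ domains in $\mathbb R^d$ and any $r>0$, there is a shared stochastic encoder whose root-mean-square reconstruction error is at most $r$ at every input, and under which any two distributions in the affine hull of the domains are at $L^1$ distance at most $\sqrt S\,\mathsf W_1/r$. Here $\mathsf W_1$ is their Wasserstein distance before encoding. Gaussian noise gives $\sqrt d$ in place of $\sqrt S$, and the order $\sqrt{\min\{d,S\}}$ is optimal. For chi-square alignment we prove a trade-off inequality with the optimal constant $1/e$ and relate it to the Wasserstein barycenter. We also find the optimal dependence on the number of domains for every $\ell_p$ reconstruction loss. No regularity of the domains is assumed.

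## 1 INTRODUCTION

A model trained on data from several hospitals must often process a new record without being told where it came from. DG methods therefore use one representation function $f$ for all domains, followed by a labeling function $g$.

Lyu et al. [1] bound the risk of $g\circ f$ on an unseen domain $\mu^{(u)}$ using seen domains $\mu^{(1)},\dots,\mu^{(S)}$, convex weights $\lambda_s$, and a decoder $\psi$. Apart from the seen risks, the part of their Lemma 2 that depends on the model is

$$
B(f,\psi)=L\sum_s\lambda_s\|f_\#\mu^{(u)}-f_\#\mu^{(s)}\|_1+QK\Big(\sum_s\lambda_s\,\mathbb E_{\mu^{(s)}}|\psi(f(x))-x|+\mathbb E_{\mu^{(u)}}|\psi(f(x))-x|\Big). \tag{1}
$$

Here $L$ bounds the loss, and $Q,K$ are Lipschitz constants. Their algorithm minimizes surrogates for the two terms. We ask **how small the two terms can be made simultaneously when the domains are close in Wasserstein distance.**

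An encoder that knew the domain of each input could transport every domain to the barycenter. A shared encoder cannot do this, and exact alignment may force it to lose the entire variance of the data, even when the domains are arbitrarily close (Section 5.1). Gaussian noise gives approximate alignment, but its cost grows with the input dimension. We show that this cost is avoidable. Our contributions are the following.

1. *A dimension-free transport inequality.* A family of domains of affine dimension $k$ can be aligned as though the data were $k$-dimensional (Theorem 1). This determines the worst-case minimum of (1) within a factor $2\sqrt2$ (Corollary 1).
2. *Optimal constants.* The product of reconstruction loss and chi-square misalignment can be kept below a constant times a squared Kantorovich–Rubinstein discrepancy. The best constant is $1/4$ for two domains and $1/e$ when their number is unrestricted (Theorem 2).
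3. *Other reconstruction losses.* In $\ell_p$, the price of alignment has order $k^{1/p}$ for $p\le2$ and $\sqrt{k\min\{p,k\}}$ for $p\ge2$ (Theorem 3).

## 2 Related Work

The closest work in DG is [2], which defines a reconstruction–alignment function and proves that it is convex and non-increasing. Zhao et al. [3] describe the attainable pairs of accuracy and invariance for a scalar target and attribute. Neither work bounds the trade-off by a transport distance between the domains.

In fair regression, the barycenter gives the cost of exact alignment when the group is observed [4]. A kernel shared between groups appears in simultaneous optimal transport [5] and in unaware fair regression [6]. Kramkov and Sîrbu [7] prove a duality theorem that applies to the penalized form of our chi-square problem. We use it for two domains.

To our knowledge, the best previous constant in Theorem 1 for distributions with unrestricted supports has order $\sqrt d$. It follows from Gaussian smoothing, the device used in [1, 8], or from random partitions [9]. Partitions do better on small or doubling supports [10], but a few domains can have arbitrarily complicated supports.

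Our proof combines known tools. Ball [11] introduced Markov type and used it, through duality, to extend Lipschitz maps. The conversion of an optimal flow into conductances comes from mass optimization [13]. The vector Kantorovich–Rubinstein norm is studied in [14]. Lemma 3 is the trace argument behind classical square-root bounds for finite-dimensional normed spaces.

## 3 THEORETICAL ANALYSIS

A *domain* is a probability distribution with finite first moment on a Polish metric space $(\mathcal X,\rho)$. Unless stated otherwise, this is $\mathbb R^d$ with the Euclidean norm $|\cdot|$. An *encoder* $f$ is a Markov kernel into a standard Borel space. We write $f(x)$ for its random output and $f_\#\mu$ for the output distribution. A *decoder* $\psi$ maps this output back to $\mathcal X$. The total variation norm is $\|\cdot\|_1$.

For a vector $\omega=(\omega_1,\dots,\omega_n)$ of signed measures with zero mass and finite first moments, put

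$$
\langle\omega,u\rangle=\sum_i\int u_i\,d\omega_i,\qquad
\|\omega\|_{\rm KR}=\sup\{\langle\omega,u\rangle:\ u:\mathcal X\to\ell_2^n\text{ is 1-Lipschitz}\}.
$$

In particular, $\|\mu-\nu\|_{\rm KR}=\mathsf W_1(\mu,\nu)$.

**Definition 1.** The *dimension* of a family of domains is the dimension of the linear span of their differences.

The *affine hull* of $S$ domains consists of all probability distributions of the form $\sum_sa_s\mu^{(s)}$. Negative coefficients are allowed, as in risk extrapolation [15]. Its dimension is at most $S-1$.

**Definition 2** [11]. A metric space has *Markov type 2 with constant $M$* if every stationary reversible finite Markov chain $(X_j)$ in it satisfies $\mathbb E\rho(X_0,X_j)^2\le M^2j\,\mathbb E\rho(X_0,X_1)^2$ for all $j$.

We use the following facts.

- **M1:** Hilbert space has $M=1$ [11]. So does the metric $\|x-y\|_p^{p/2}$ for $1\le p\le2$, since it embeds isometrically in Hilbert space [16].
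- **M2:** For $2\le p<\infty$, the space $\ell_p$ has $M\le4\sqrt{p-1}$ [12].
- **M3:** The square root of any metric has $M=1$, by the triangle inequality.

### 3.1 Transport Inequality for a Family of Domains

We begin with a finite metric space $F$ and a vector measure $\omega:F\to\mathbb R^n$ of zero mass. The first lemma builds a network adapted to $\omega$.

**Lemma 1.** *Let $\kappa=\|\omega\|_{\rm KR}$. There are symmetric conductances $c_{xy}\ge0$ such that, for all $u:F\to\mathbb R^n$,*

$$
\sum_{\{x,y\}}c_{xy}\rho(x,y)^2=\kappa,\qquad
\langle\omega,u\rangle^2\le\kappa\sum_{\{x,y\}}c_{xy}|u(x)-u(y)|^2 .
$$

*Proof.* See Appendix A.

The random walk on this network dissipates $\omega$, and Markov type limits how far it travels.

**Lemma 2.** *Suppose $F$ has Markov type 2 with constant $M$. For every fully supported probability $m$ on $F$ and every $D>0$, there is a stochastic matrix $P$ with $mP=m$ and*

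$$
\sum_{x,z}m(x)P(x,z)\rho(x,z)^2\le D,\qquad
\sum_z\frac{|(\omega P)(z)|^2}{m(z)}\le\frac{M^2\|\omega\|_{\rm KR}^2}{eD}.
$$

*Proof.* See Appendix A.

The dimension of the family enters through the next estimate, which holds on any $\mathcal X$.

**Lemma 3.** *If $\Pi$ is an orthogonal projection of $\mathbb R^n$ of rank at most $k$, then $\|\Pi\omega\|_{\rm KR}^2\le k\sum_i\|\omega_i\|_{\rm KR}^2$. If the $\omega_i$ span a space of dimension at most $k$, the same bound holds for $\|\omega\|_{\rm KR}^2$.*

*Proof.* See Appendix A.

Since $m$ is arbitrary in Lemma 2, a minimax argument gives one encoder that works for all inputs and all pairs of domains.

**Theorem 1.** *Let $\mathcal X$ have Markov type 2 with constant $M$, and let $\mathcal M$ be a family of domains of dimension at most $k$. For every $r>0$ and $C>M\sqrt{k/e}$, there is an encoder $f$ with values in $\mathcal X$ such that*

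$$
\mathbb E\,\rho(f(x),x)^2\le r^2\quad\text{for all }x\in\mathcal X,
$$

$$
\|f_\#\mu-f_\#\nu\|_1\le\frac Cr\,\mathsf W_1(\mu,\nu)\quad\text{for all }\mu,\nu\in\mathcal M. \tag{2}
$$

*In $\mathbb R^d$ with $d\ge k$, the statement fails for $C<\frac{2}{3\sqrt3}\sqrt k$, even if an arbitrary representation space and decoder are allowed.*

*Proof.* See Appendix B, and Section 5.1 for the lower bound.

For $d\ge k$, the optimal Euclidean constant thus lies between $0.38\sqrt k$ and $0.61\sqrt k$. For three domains of $224\times224$ color images, one may take $C=0.86$. The guarantee for isotropic Gaussian noise is $C=\sqrt{2d/\pi}\approx310$.

If the domains have no atoms, $f$ can be made deterministic, as in [1]. The reconstruction bound then holds on average over each member of $\mathcal M$ (Appendix B).

We now adopt the assumptions of [1]. The loss $\ell$ takes values in $[0,L]$, is symmetric and $Q$-Lipschitz, and satisfies the triangle inequality. Domain $v$ has a true labeling rule $h^{(v)}$, and $h^{(u)}$ is $K$-Lipschitz. Put

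$$
R^{(v)}=\mathbb E_{\mu^{(v)}}\ell\big(g(f(x)),h^{(v)}(x)\big),\qquad
\sigma_s=\mathbb E_{\mu^{(s)}}\ell\big(h^{(u)}(x),h^{(s)}(x)\big),
$$

and $w=\sum_s\lambda_s\mathsf W_1(\mu^{(u)},\mu^{(s)})$. Of the two expectations in the combined risk of [1], $\sigma_s$ is the one over the seen domain.

**Corollary 1.**

*(a) For each $r>0$ there is an encoder, depending only on $r$ and the seen input distributions, such that for every $g$ and every $\mu^{(u)}$ in their affine hull,*

$$
R^{(u)}\le\sum_s\lambda_s(R^{(s)}+\sigma_s)+\frac{L\sqrt S\,w}{r}+2QKr .
$$

*(b) Let $n=\min\{d,S\}$ and $\beta=\min\{L,\ n^{1/4}\sqrt{LQKw}\}$. For arbitrary domains,*

$$
\inf_{f,\psi}B(f,\psi)\le2\sqrt2\,\beta .
$$

*For all positive $d,S,w,L,Q,K$, there are domains and weights for which this infimum is at least $\beta$.*

*Proof.* See Appendix C, and Section 5.1 for the lower bound.

Part (a) needs no smoothness of $g$ and no bound on the extrapolation coefficients. In part (b), the encoder may depend on $\mu^{(u)}$.

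### 3.2 Trade-off in Terms of the Barycenter

Assume now that the seen domains have finite second moments and positive weights. Let $\bar\mu=\sum_s\lambda_s\mu^{(s)}$, and define

$$
\mathsf L_r(f,\psi)=\mathbb E_{\bar\mu}|\psi(f(x))-x|^2,\qquad
\chi^2(f)=\sum_s\lambda_s\,\chi^2\big(f_\#\mu^{(s)}\,\|\,f_\#\bar\mu\big).
$$

The quantity $\chi^2(f)$ dominates both the mean squared $L^1$ distance to $f_\#\bar\mu$ and the mutual information between domain and representation. The trade-off function is

$$
T(D)=\inf\{\chi^2(f):\ \mathsf L_r(f,\psi)\le D\text{ for some }\psi\}.
$$

We compare it with two discrepancies in the input space:

$$
V=\min_\nu\sum_s\lambda_s\mathsf W_2^2(\mu^{(s)},\nu),\qquad
\Delta=\|\omega\|_{\rm KR},\quad\text{where }\ \omega_s=\sqrt{\lambda_s}\,(\mu^{(s)}-\bar\mu). \tag{3}
$$

Here $V$ is the barycenter loss of the raw data, and $\Delta$ is the best score of a Lipschitz critic with one output per domain. For two domains, $\Delta^2=\lambda_1\lambda_2\mathsf W_1^2(\mu^{(1)},\mu^{(2)})$.

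**Theorem 2.** *Let $k\le S-1$ be the dimension of the seen family. For every $D>0$,*

$$
D\,T(D)\le\frac{\Delta^2}{e}\le\frac{kV}{e}. \tag{4}
$$

*Moreover:*

*(a) In the first inequality, no constant smaller than $1/e$ is valid for all $d$ and $S$.*

*(b) For $S=2$ one has $D\,T(D)\le\Delta^2/4\le V/4$, and $1/4$ is optimal.*

*(c) For every $S\ge2$ and all weights, there are domains and a budget $D$ with $D\,T(D)\ge(S-1)V/4>0$.*

*Proof.* See Appendix D, and Sections 5.2 and 5.3 for the lower bounds.

### 3.3 Other Reconstruction Losses

Measure both transport and reconstruction in $\ell_p^d$. Let $\kappa_p(k)$ be the infimum of the numbers $\kappa$ with the following property. For every $d$, every family of dimension at most $k$, and every $w>0$, some pair $(f,\psi)$ satisfies

- $\mathbb E\|\psi(f(x))-x\|_p\le\kappa w$ for all $x$, and
- $\|f_\#\mu-f_\#\nu\|_1\le1/2$ for all members $\mu,\nu$ with $\mathsf W_1(\mu,\nu)\le w$.

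**Theorem 3.** *Up to absolute multiplicative constants,*

$$
\kappa_p(k)\asymp\begin{cases}k^{1/p},&1\le p\le2,\\[2pt] \sqrt{k\min\{p,k\}},&2\le p\le\infty.\end{cases}
$$

*Proof.* See Appendix E, and Section 5.1 for the lower bound.

## 4 ALGORITHM

The outer bound in (4) is met by an explicit encoder. Assume $V>0$. Let $\nu$ be a barycenter, and let $\pi_s$ be an optimal coupling of $\mu^{(s)}$ and $\nu$. The encoder runs a data-augmentation chain [18] whose latent variable is a point of the barycenter.

**Algorithm 1: Barycentric walk.** Input: a point $x$ and a budget $D$.

1. Draw $N$ from the Poisson distribution with mean $D/(2V)$.
2. Repeat $N$ times:
   - Draw a domain $s$ with probability $\lambda_s\frac{d\mu^{(s)}}{d\bar\mu}(x)$, and draw $b\sim\pi_s(\cdot\mid x)$.
   - Draw a fresh domain $s'\sim\lambda$, and replace $x$ by a sample from $\pi_{s'}(\cdot\mid b)$.
3. Return $x$. The decoder is the identity.

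**Proposition 1.** *Algorithm 1 satisfies $\mathsf L_r\le D$ and $\chi^2(f)\le kV/(eD)$.*

*Proof.* See Appendix F.

## 5 EXAMPLES AND OPTIMALITY

In each example, $Z=f(X)$ for an arbitrary encoder, and $X'$ is a conditionally independent copy of $X$ given $Z$.

### 5.1 Tilted Cubes

Let $v_1,\dots,v_k$ be linearly independent vectors of norm $a$. Let $\xi$ be uniform on $\{-1,1\}^k$, and let $\mu_0$ be the law of $X=\sum_i\xi_iv_i$. For $0<\varepsilon\le1$, let $\mu_i$ have density $1+\varepsilon\xi_i$ with respect to $\mu_0$.

This family has dimension $k$. Changing $\xi_i=-1$ to $1$ with probability $\varepsilon$ shows that $\mathsf W_1(\mu_0,\mu_i)\le\varepsilon a$, and comparing means gives equality. With $b_i=\mathbb E[\xi_i\mid Z]$ and $\theta=\frac1k\sum_i\mathbb E|b_i|$,

$$
\frac1k\sum_i\|f_\#\mu_i-f_\#\mu_0\|_1=\varepsilon\theta. \tag{5}
$$

**Lower bound in Theorem 1.** Take $v_i=ae_i$. Every decoder satisfies

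$$
\mathbb E|X-\psi(Z)|^2\ge a^2\sum_i(1-\mathbb Eb_i^2)\ge ka^2(1-\theta).
$$

In particular, exact alignment costs the whole variance $ka^2$, however small $\varepsilon$ is. Now choose $ka^2=3r^2$. A mean squared error of at most $r^2$ forces $\theta\ge2/3$. By (5), inequality (2) then requires $C\ge2r/(3a)=\frac2{3\sqrt3}\sqrt k$.

Taking $k=d$ also shows that an encoder cannot avoid the factor $\sqrt d$ if it must handle every unseen domain near $\mu_0$.

**Lower bound in Corollary 1(b).** Take $k=n$, $\varepsilon=\beta/L$, $a=w/\varepsilon$ and $v_i=ae_i$. Let $\mu_0$ be unseen. Let the $\mu_i$ be seen with total weight $1/n$ each, repeating domains if $S>n$.

For every real $t$, we have $\mathbb E[\,|a\xi_i-t|\mid Z]\ge a(1-|b_i|)$. Summing over coordinates and applying Cauchy–Schwarz gives $\mathbb E|X-\psi(Z)|\ge a\sqrt n(1-\theta)$. Hence

$$
B\ge L\varepsilon\theta+QKa\sqrt n\,(1-\theta)\ge\beta,
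$$

because $L\varepsilon=\beta$ and $QKa\sqrt n=LQKw\sqrt n/\beta\ge\beta$.

**Lower bound in Theorem 3.** Set $a=\varepsilon=w=1$. For $p\le2$, take $v_i=e_i$. For $p\ge2$, take the coordinate functions in $L^p(\{-1,1\}^k)$ with the uniform measure, a space isometric to $\ell_p^{2^k}$.

In both cases, the norm of a signed sum of $j$ distinct $v_i$ is a number $G(j)$ depending only on $j$. Averaging over all $j$-element subsets gives $G(j)\ge(j/k)G(k)$.

Alignment forces $\theta\le1/2$. The number $J$ of signs in which $X$ and $X'$ differ therefore has mean $\frac12\sum_i(1-\mathbb Eb_i^2)\ge k/4$. Thus

$$
\mathbb E\|X-\psi(Z)\|_p\ge\tfrac12\mathbb E\|X-X'\|_p=\mathbb E\,G(J)\ge G(k)/4 .
$$

We have $G(k)=k^{1/p}$ for $p\le2$, and $G(k)=k$ for $p=\infty$.

For $2\le p<\infty$, split the $k$ coordinates into $j=\lfloor\min\{p,k\}\rfloor$ blocks of size at least $k/(2j)$. The block sums $U_l$ are independent and symmetric. Khintchine's inequality with constant $1/\sqrt2$ [19] gives $\mathbb E|U_l|\ge\sqrt{k/(4j)}$. Write $U_l$ as $|U_l|$ times an independent fair sign, and restrict to the event that all these signs are positive. This yields

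$$
G(k)\ge2^{-j/p}\sum_l\mathbb E|U_l|\ge\sqrt{jk}/4\ge\sqrt{k\min\{p,k\}}/6 .
$$

### 5.2 The Simplex

Let $\mu^{(s)}$ be the point mass at $e_s/\sqrt{\lambda_s}$, and let $X\sim\bar\mu$. Then $V=\mathbb E|X-\mathbb EX|^2=S-1$, and

$$
\chi^2(f)=\sum_s\frac{\mathbb E\,\mathbb P(s\mid Z)^2}{\lambda_s}-1
=V-\mathbb E\big|X-\mathbb E[X\mid Z]\big|^2\ge V-\mathsf L_r .
$$

At $D=V/2$ we obtain $D\,T(D)\ge(S-1)V/4$. This proves Theorem 2(c) and the optimality in (b).

### 5.3 Parity Domains

Let $\gamma$ be uniform on $\{0,1\}^d$, and let $w_I(x)=(-1)^{\sum_{i\in I}x_i}$. Fix $0<\tau<1/2$ and put $p_I=\tau^{|I|}(1-\tau)^{d-|I|}$. For every nonempty $I$, take the two domains $(1\pm w_I)\gamma$, each with weight $p_I/2$. Give the remaining weight $p_\emptyset$ to $\gamma$. Then $\bar\mu=\gamma$, and we take $X\sim\gamma$.

If $\mathsf L_r\le D$, then $\mathbb E|X-X'|^2\le2D$. By Jensen's inequality,

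$$
\chi^2(f)=\sum_{I\ne\emptyset}p_I\,\mathbb E[w_I(X)w_I(X')]
=\mathbb E(1-2\tau)^{|X-X'|^2}-p_\emptyset\ge(1-2\tau)^{2D}-p_\emptyset .
$$

Next, let $u$ be a 1-Lipschitz critic with Fourier coefficients $\hat u(I)=\mathbb E[u(X)w_I(X)]$. Parseval's identity gives

$$
\sum_I|I|\,|\hat u(I)|^2=\tfrac14\sum_i\mathbb E|u(X)-u(X\oplus e_i)|^2\le d/4 .
$$

Since $\langle\omega,u\rangle\le\sum_{I\ne\emptyset}\sqrt{p_I}\,|\hat u(I)|$, Cauchy–Schwarz yields

$$
\Delta^2\le\frac d4\sum_{I\ne\emptyset}\frac{p_I}{|I|}\longrightarrow\frac1{4\tau}\qquad(d\to\infty).
$$

The limit follows from the law of large numbers and the exponentially small probability that $|I|<\tau d/2$.

Choose $D=1/(4\tau)$. Then

$$
\liminf_{d\to\infty}\frac{D\,T(D)}{\Delta^2}\ge(1-2\tau)^{1/(2\tau)},
$$

which tends to $1/e$ as $\tau\to0$. This proves Theorem 2(a).

## 6 CONCLUSION AND FUTURE WORK

The conflict between alignment and reconstruction in the bound of [1] is controlled by the dimension of the family of domains, however large the input dimension may be. We obtained the optimal order for $L^1$ alignment, the optimal constant for chi-square alignment, and the dependence on the reconstruction norm.

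Two questions remain. For $S\ge3$, we know only that the best constant in $D\,T(D)\le c\,(S-1)V$ lies between $1/4$ and $1/e$. Also, all our results concern population distributions and unrestricted encoders. They do not say how many samples are needed to learn such an encoder, or whether a small network can represent it.

## Appendix A: Proofs of Lemmas 1–3

**Lemma 1.** Order the points of $F$. The map

$$
u\mapsto\Big(\frac{u(x)-u(y)}{\rho(x,y)}\Big)_{x<y}
$$

embeds functions modulo constants, with the Lipschitz norm, isometrically into an $\ell_\infty$-sum of Euclidean spaces. By the Hahn–Banach theorem, there are $J_{xy}\in\mathbb R^n$ such that

$$
\langle\omega,u\rangle=\sum_{x<y}J_{xy}\cdot(u(x)-u(y)),\qquad\sum_{x<y}|J_{xy}|\rho(x,y)=\kappa .
$$

Set $c_{xy}=|J_{xy}|/\rho(x,y)$. The first claim is immediate, and the second is Cauchy–Schwarz. ∎

**Lemma 2.** We first record a spectral fact. If $A\ge0$ is a bounded self-adjoint operator and $t>0$, then

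$$
\langle\eta,u\rangle^2\le b\,\langle u,Au\rangle\ \text{ for all }u
\quad\Longrightarrow\quad\|e^{-tA}\eta\|^2\le\frac b{2et}. \tag{6}
$$

To see this, take $u=e^{-2tA}\eta$ and write $y=e^{-tA}\eta$. Since $\sup_{s\ge0}se^{-2ts}=1/(2et)$,

$$
\|y\|^4\le b\,\langle y,Ae^{-2tA}y\rangle\le\frac{b}{2et}\|y\|^2 .
$$

If $\omega=0$, let $P$ be the identity. Otherwise take the conductances of Lemma 1 and define

$$
(Au)(x)=\frac1{m(x)}\sum_yc_{xy}(u(x)-u(y)),\qquad t=\frac D{2M^2\kappa},\qquad P=e^{-tA}.
$$

The operator $A$ is self-adjoint on $L^2(m)$, with quadratic form $\sum_{\{x,y\}}c_{xy}|u(x)-u(y)|^2$.

For large $j$, the matrix $\mathrm{Id}-tA/j$ is stochastic and reversible for $m$. Its mean squared step is $2t\kappa/j$. By Markov type, its $j$-th power has mean squared displacement at most $2M^2t\kappa=D$. Letting $j\to\infty$ shows that $P$ is stochastic and reversible, and that it satisfies the first bound.

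Put $\eta=\omega/m$. Reversibility gives $\omega P=m\cdot P\eta$, so the left side of the second bound is $\|P\eta\|^2_{L^2(m)}$. By Lemma 1 and (6), this is at most $\kappa/(2et)=M^2\kappa^2/(eD)$. ∎

**Lemma 3.** If $u$ is 1-Lipschitz, the $i$-th coordinate of $\Pi u$ is $|\Pi e_i|$-Lipschitz. Hence

$$
\langle\Pi\omega,u\rangle=\langle\omega,\Pi u\rangle\le\sum_i|\Pi e_i|\,\|\omega_i\|_{\rm KR}.
$$

Apply Cauchy–Schwarz and $\sum_i|\Pi e_i|^2\le k$. For the second assertion, let $\Pi$ project onto the orthogonal complement of $\{a:\sum_ia_i\omega_i=0\}$. It has rank at most $k$, and $\Pi\omega=\omega$. ∎

## Appendix B: Proof of Theorem 1

Let $\Omega$ be the span of the differences of members of $\mathcal M$, and let $C_0=M\sqrt{k/e}$.

**Finite spaces.** We show that some stochastic matrix $P$ satisfies

$$
\Phi_x(P):=\sum_zP(x,z)\rho(x,z)^2-r^2\le0,\qquad
\Psi_\omega(P):=\|\omega P\|_1^2-C_0^2/r^2\le0
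$$

for all $x$ and all $\omega\in\Omega$ with $\|\omega\|_{\rm KR}\le1$. These are continuous convex constraints on a compact convex set. By compactness, it suffices to treat finitely many measures $\omega_1,\dots,\omega_n$.

By the minimax theorem, it then suffices to show that

$$
\min_P\Big(\sum_xa_x\Phi_x(P)+\sum_ib_i\Psi_{\omega_i}(P)\Big)\le0
$$

for all nonnegative multipliers. The minimum is continuous in the multipliers, so we may assume that they are positive. Normalize $a$ and $b$ to probability vectors $m$ and $\alpha$.

By Lemma 3, the vector measure $(\sqrt{\alpha_i}\,\omega_i)_i$ has squared norm at most $k$. Apply Lemma 2 to it, with this $m$ and $D=r^2$. The resulting $P$ has $\sum_xm(x)\Phi_x(P)\le0$. By Cauchy–Schwarz it also satisfies

$$
\sum_i\alpha_i\|\omega_iP\|_1^2\le\sum_i\alpha_i\sum_z\frac{(\omega_iP)(z)^2}{m(z)}\le\frac{C_0^2}{r^2}.
$$

Both weighted sums are therefore nonpositive, as required.

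**General spaces.** The function $\|\cdot\|_{\rm KR}$ is a norm on the finite-dimensional space $\Omega$. Expanding in a basis gives a finite positive measure $\zeta$, with finite first moment, such that $|\omega|\le\|\omega\|_{\rm KR}\,\zeta$ for all $\omega\in\Omega$.

Fix $0<\delta<r$. By separability and dominated convergence, there is a finite set $F$ with a measurable nearest-point map $q$ such that $\int\rho(x,q(x))\,d\zeta\le\delta^2$. Real 1-Lipschitz functions on $F$ extend to $\mathcal X$. Hence the norm of $q_\#\omega$, computed on $F$, is at most $(1+\delta^2)\|\omega\|_{\rm KR}$.

Take $P$ from the finite case, for the space $q_\#\Omega$ and radius $r-\delta$. On $U=\{x:\rho(x,q(x))\le\delta\}$, draw $f(x)$ from $P(q(x),\cdot)$. Outside $U$, put $f(x)=x$.

Minkowski's inequality gives $\mathbb E\rho(f(x),x)^2\le r^2$ for all $x$. Since $\zeta(U^c)\le\delta$,

$$
\|f_\#\omega\|_1\le\|(q_\#\omega)P\|_1+2|\omega|(U^c)\le\Big(\frac{C_0(1+\delta^2)}{r-\delta}+2\delta\Big)\|\omega\|_{\rm KR}.
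$$

For small $\delta$, the factor is at most $C/r$. ∎

**Deterministic encoders.** We use the following theorem [17]. Given finitely many finite atomless measures $\nu_j$ and finitely many measurable functions $p_z\ge0$ with sum one, there is a measurable partition $(U_z)$ with $\nu_j(U_z)=\int p_z\,d\nu_j$ for all $j,z$.

Apply it on $U$ with $p_z(x)=P(q(x),z)$. Use the measures $\mu$ and $\rho(\cdot,z)^2\mu$, where $z\in F$ and $\mu$ ranges over an affine basis of $\mathcal M$. Set $f=z$ on $U_z$. By linearity, every member of $\mathcal M$ keeps its output distribution and its mean squared error.

## Appendix C: Proof of Corollary 1

The argument of [1] applies to stochastic encoders, and we include it for completeness. The function $H(z)=\ell(g(z),h^{(u)}(\psi(z)))$ takes values in $[0,L]$, and

$$
|\ell(g(z),h^{(u)}(x))-H(z)|\le QK|\psi(z)-x| .
$$

Write $r_v=\mathbb E_{\mu^{(v)}}|\psi(f(x))-x|$. Then

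$$
\begin{aligned}
R^{(u)}&\le\int H\,df_\#\mu^{(s)}+L\|f_\#\mu^{(u)}-f_\#\mu^{(s)}\|_1+QKr_u\\
&\le R^{(s)}+\sigma_s+L\|f_\#\mu^{(u)}-f_\#\mu^{(s)}\|_1+QK(r_s+r_u).
\end{aligned}
$$

Averaging gives $R^{(u)}\le\sum_s\lambda_s(R^{(s)}+\sigma_s)+B$. Part (a) follows by applying Theorem 1 to the affine hull, with $C=\sqrt S$ and the identity decoder.

For (b), the $S+1$ domains have dimension at most $S$, so (2) is available with $C=\sqrt S$. Gaussian noise of covariance $(r^2/d)\,\mathrm{Id}$ gives (2) with $C=\sqrt d$, by Pinsker's inequality and a coupling. Therefore

$$
\inf B\le\inf_{r>0}\big(L\sqrt n\,w/r+2QKr\big)=2\sqrt2\,n^{1/4}\sqrt{LQKw}.
$$

The identity encoder gives $\inf B\le2L$. ∎

## Appendix D: Proof of Theorem 2

**Comparison with the barycenter.** Let $\omega$ be as in (3), and let $\Pi$ be the rank-$k$ projection from the proof of Lemma 3. The vector $(\sqrt{\lambda_s})_s$ lies in its kernel. Thus $\omega=\Pi\omega'$, where $\omega'_s=\sqrt{\lambda_s}(\mu^{(s)}-\nu)$ and $\nu$ is a barycenter. Lemma 3 gives

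$$
\Delta^2\le k\sum_s\lambda_s\mathsf W_1^2(\mu^{(s)},\nu)\le kV .
$$

**Reduction to finite support.** Choose a map $q$ with finite range and $\mathbb E_{\bar\mu}|x-q(x)|^2\le\delta^2<D$. Let $T_q$ and $\Delta_q$ refer to the domains $q_\#\mu^{(s)}$. Composing an encoder with $q$ shows that $T(D)\le T_q((\sqrt D-\delta)^2)$. Each $|\omega_s|$ is bounded by a multiple of $\bar\mu$, so $\Delta_q\le\Delta+O(\delta)$. It therefore suffices to prove the remaining upper bounds for finitely supported domains.

**The constant $1/e$.** Let $F$ be the support of $\bar\mu$. By Kirszbraun's extension theorem, the norm of $\omega$ computed on $F$ equals $\Delta$. Apply Lemma 2 with $m=\bar\mu$ and $M=1$. Since $\bar\mu P=\bar\mu$, its conclusions read $\mathsf L_r\le D$ and $\chi^2(f)\le\Delta^2/(eD)$.

**Two domains.** Let $X\sim\bar\mu$ and $\eta=\sqrt{\lambda_1\lambda_2}\,d(\mu^{(1)}-\mu^{(2)})/d\bar\mu$. Then $\chi^2(f)=\mathbb E\big(\mathbb E[\eta(X)\mid Z]^2\big)$, and $\Delta$ is the supremum of $\mathbb E[\eta(X)u(X)]$ over real 1-Lipschitz $u$.

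Fix $t>0$ and put $N=\sqrt t\,\eta(X)$. We apply [7, Theorem 2.5 and Example 2.4] to the square-integrable vector $(X,N)$. It provides a jointly distributed $Z=(\hat X,\hat N)$ with $\mathbb E[(X,N)\mid Z]=Z$, and a 1-Lipschitz $\phi:\mathbb R^d\to\mathbb R$, such that almost surely

$$
|X-\hat X|^2-(N-\hat N)^2=\min_z\big\{|X-z|^2-(N-\phi(z))^2\big\}.
$$

Use $Z$ as the representation and $\hat X$ as the reconstruction. Adding $N^2$ and taking expectations gives

$$
\mathsf L_r+t\chi^2(f)=\mathbb E\min_z\big\{|X-z|^2-\phi(z)^2+2N\phi(z)\big\}. \tag{7}
$$

For $x\in F$, define the nonempty compact set

$$
E(x)=\{\phi(z):\ z\in\operatorname{conv}F,\ |x-z|\le|\phi(z)|\}.
$$

We claim that $E(x)$ and $E(x')$ contain points at distance at most $|x-x'|/2$. Let $c$ be the midpoint of $x$ and $x'$. If $|\phi(c)|\ge|x-x'|/2$, both sets contain $\phi(c)$. Otherwise, continuity gives $z\in[x,c]$ and $z'\in[c,x']$ with $|x-z|=|\phi(z)|$ and $|x'-z'|=|\phi(z')|$. Then

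$$
2|\phi(z)-\phi(z')|\le|z-z'|+|\phi(z)|+|\phi(z')|=|x-x'|,
$$

which proves the claim.

Consequently, the $\frac12$-Lipschitz function $y(x)=\max_{x'\in F}\{\min E(x')-|x-x'|/2\}$ lies between $\min E(x)$ and $\max E(x)$ on $F$. In (7), choose $z$ realizing $\min E(X)$ when $N\ge0$, and $\max E(X)$ otherwise. We obtain

$$
\mathsf L_r+t\chi^2(f)\le2\,\mathbb E[Ny(X)]\le\sqrt t\,\Delta. \tag{8}
$$

The function $T$ is non-increasing and eventually zero. It is also convex, because one can choose between two encoders by a coin and include the coin in the representation. If $T(D)>0$, it therefore has a subgradient $-1/t<0$ at $D$. For this $t$, every pair $(f,\psi)$ satisfies

$$
\mathsf L_r+t\chi^2(f)\ge D+tT(D)\ge2\sqrt{tD\,T(D)} .
$$

Together with (8), this gives $D\,T(D)\le\Delta^2/4$. ∎

## Appendix E: Proof of Theorem 3

Let $1\le q\le2$, and suppose that $\rho(x,y)=\|x-y\|_p^{q/2}$ has Markov type 2 with constant $M$. If two domains are within $\mathsf W_1$ distance $w$ for the $\ell_p$ norm, Jensen's inequality puts them within distance $w^{q/2}$ for $\rho$.

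Apply Theorem 1 with $C=M\sqrt k$ and $r=2Cw^{q/2}$. The $L^1$ distance after encoding is at most $1/2$, and

$$
\mathbb E\|f(x)-x\|_p\le r^{2/q}=(4M^2k)^{1/q}\,w .
$$

Fact M1 with $q=p$ gives $\kappa_p(k)\le4k^{1/p}$ for $p\le2$. Fact M2 with $q=2$ gives $\kappa_p(k)\le8\sqrt{pk}$ for $2\le p<\infty$. Fact M3 with $q=1$ gives $\kappa_p(k)\le4k$ for all $p$. ∎

## Appendix F: Proof of Proposition 1

Draw $s\sim\lambda$ and then $(X,b)\sim\pi_s$. The variables $b$ and $s$ are independent. One step of the algorithm acts on $L^2(\bar\mu)$ by the self-adjoint contraction $Gu=\mathbb E[\mathbb E[u(X)\mid b]\mid X]$. The encoder is thus $e^{-tA}$, where $A=\mathrm{Id}-G$ and $t=D/(2V)$. It preserves $\bar\mu$, and

$$
\langle u,Au\rangle=\mathbb E\big|u(X)-\mathbb E[u(X)\mid b]\big|^2 .
$$

For $\iota(x)=x$, this is at most $\mathbb E|X-b|^2=V$. Hence

$$
\mathsf L_r=2\langle\iota,(\mathrm{Id}-e^{-tA})\iota\rangle\le2tV=D .
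$$

With $\Pi$ as in Appendix D, put $Y=\Pi e_s/\sqrt{\lambda_s}$. Then $\mathbb E[Y\mid b]=0$ and $\mathbb E|Y|^2=k$. Moreover, $\eta=\mathbb E[Y\mid X]$ is the density of $\omega$ with respect to $\bar\mu$. Therefore

$$
\langle\eta,u\rangle^2=\Big(\mathbb E\big[Y\cdot(u(X)-\mathbb E[u(X)\mid b])\big]\Big)^2\le k\,\langle u,Au\rangle .
$$

By (6), $\chi^2(f)=\|e^{-tA}\eta\|^2\le k/(2et)=kV/(eD)$. ∎
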